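# Root-n Estimation of a Continuous Conditional Distribution in a Model that Nests Distributional and Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributional regression (DR) assumes that a known transformation of the conditional distribution function is linear in the regressors. Quantile regression (QR) assumes that the conditional quantile function is. We show that the parametric rate does not require a choice between them. The model $\boldsymbol X^\top a(Y)=\boldsymbol X^\top b(U)$, with $a$ and $b$ unknown and $U$ uniform and independent of the regressors, contains DR with an unknown link and QR with an unknown transformation. Suppose that the outcome is continuous, the regressors have a density bounded above and below on a cube, and known Lipschitz bounds hold. Then a minimum distance estimator of the conditional distribution function has error of order $n^{-1/2}$, uniformly on interior sets and uniformly over the model, although $a$ and $b$ need not be identified. Finite-sample confidence bands have the same order of width. If linearity is replaced by smoothness of noninteger order $s>1$ in $k$ regressors whose effect is bounded away from zero, the same criterion attains the optimal rate $(\log n/n)^{s/(2s+k)}$. Not choosing does cost variance: in a logistic location model with one regressor and slope tending to zero, the average variance bound is in the limit at least twice the average variance of DR or QR.

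KEYWORDS. Distributional regression, quantile regression, double robustness, transformation models, minimum distance, confidence bands.

JEL CLASSIFICATION. C13, C14, C21.

## 1 Introduction

Let $Y$ be a scalar outcome and $X$ a vector of $k$ regressors, and write $\boldsymbol x=(1,x^\top)^\top$. There are two standard ways of estimating the law of $Y$ given $X$ at the parametric rate without a parametric model. Distributional regression (DR; Foresi and Peracchi 1995) specifies the conditional distribution function (CDF) as $F(y\mid x)=\Lambda(\boldsymbol x^\top a(y))$ for a known link $\Lambda$. Quantile regression (QR; Koenker and Bassett 1978) specifies the conditional quantile function as $Q(p\mid x)=\boldsymbol x^\top b(p)$. Chernozhukov, Fernández-Val and Melly (2013) give limit theory for both.

Koenker, Leorato and Peracchi (2013) compare the two estimators in location and location-scale models, where both are consistent. Outside such models the stakes are higher, because the wrong choice leaves a bias that does not vanish. Each specification can be tested (Rothe and Wied 2013), but a pretest does not by itself give valid inference, and both may be rejected.

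This paper asks whether the choice has to be made at all. We study the equation

$$\boldsymbol X^\top a(Y)=\boldsymbol X^\top b(U),\qquad U\sim\mathscr U(0,1)\ \text{independent of }X, \tag{1}$$

in which both sides are increasing and both $a$ and $b$ are unknown. DR fixes the right-hand side, and QR fixes the left-hand side.

Model (1) lacks the feature that makes DR and QR easy: neither $F(y\mid\cdot)$ at a given cutoff nor $Q(p\mid\cdot)$ at a given level lies in a finite-dimensional family. With one regressor, either can be an arbitrary bi-Lipschitz monotone function, and such a function is ordinarily estimable only at rate $n^{-1/3}$. Our main result, Theorem 1, is that the CDF is nevertheless estimable at rate $n^{-1/2}$ in the supremum norm on interior sets, with no logarithmic loss. It requires a continuous outcome, regressors with a density bounded above and below, and known Lipschitz bounds. It requires no further smoothness and no identification condition.

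The closest results that we know concern the transformation model $T(Y)=X^\top\beta+\epsilon$, the special case of (1) in which only the intercepts of $a$ and $b$ vary. Horowitz (1996) and Ye and Duan (1997) estimate both $T$ and the law of $\epsilon$ at rate $n^{-1/2}$, and Chen (2002) gives a rank estimator of $T$. These results rely on smoothness and on $\beta\neq0$. Mu and He (2007) study QR after a parametric transformation.

The same choice arises without linearity. Nonparametric DR assumes that $F$ is smooth in $x$ (Hall, Wolff and Yao 1999), and nonparametric QR assumes that $Q$ is (Chaudhuri 1991). When the effect of the regressors is bounded away from zero, Theorem 2 attains the optimal rate in a model that contains both cases, and in which neither function need be differentiable.

Section 2 describes the model and Section 3 gives the estimator and the main theorem. Section 4 drops linearity. Section 5 bounds from below the loss of efficiency from not choosing, and Section 6 concludes. All proofs are in Appendix A.

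## 2 The separable model

We write $|x|$ for the maximum norm, $|v|_1$ for the $\ell_1$ norm, and $\nabla$ for the gradient in $x$. Fix the cube $\mathscr X=[-1,1]^k$, an interval of levels $\mathscr P=[\underline p,\overline p]\subset(0,1)$, and a constant $L\ge1$. We call a CDF $F$ *separable* if there are functions $A$ and $B$ such that

$$A(x,y)=B\bigl(x,F(y\mid x)\bigr)\qquad\text{whenever }x\in\mathscr X\text{ and }F(y\mid x)\in\mathscr P, \tag{2}$$

and the following conditions hold on $\mathscr X$.

**(S1)** $F(y\mid x)$ is continuous in $y$, and its truncation $\min\{\overline p,\max\{\underline p,F(y\mid x)\}\}$ is $L$-Lipschitz in $x$.

**(S2)** $q-p\le B(x,q)-B(x,p)\le L(q-p)$ for all $p<q$ in $\mathscr P$.

The unit constant on the left of (S2) is a normalization of scale. The *linear separable model* $\mathscr L$ consists of the separable CDFs with $A(x,y)=\boldsymbol x^\top a(y)$ and $B(x,p)=\boldsymbol x^\top b(p)$. Subject to (S1) and (S2), it contains the following specifications.

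| Specification | $A(x,y)$ | $B(x,p)$ |
|---|---|---|
| DR, link $\Lambda$ known or unknown | $\boldsymbol x^\top a(y)$ | $\Lambda^{-1}(p)$ |
| Heteroskedastic DR | $\boldsymbol x^\top a(y)$ | $(1+x^\top\eta)\Lambda^{-1}(p)$ |
| QR | $y$ | $\boldsymbol x^\top b(p)$ |
| QR after an unknown transformation | $T(y)$ | $\boldsymbol x^\top b(p)$ |

For logit or probit DR, the two conditions hold for some $L$ if $a$ is continuous and its slope coefficients are bounded. For QR with a continuous outcome, they hold if, on $\mathscr P$, the slope coefficients are bounded and the conditional density is bounded above and below.

A general member of $\mathscr L$ has a latent-variable reading. An unobserved outcome follows a linear QR model, and $Y\le y$ is recorded when it falls below the threshold $\boldsymbol x^\top a(y)$. Thresholds that depend on the regressors are familiar from ordered response models (Terza 1985).

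The coefficient functions need not be identified, even up to location and scale. Write the location model with one regressor as $y-\beta x-u=0$, where $u=\Lambda^{-1}(p)$. Multiplying by $1+\kappa(y+u)$ gives

$$y+\kappa y^2-\beta x(1+\kappa y)=u+\kappa u^2+\kappa\beta xu ,$$

which for small $\kappa$ is another representation of the same law. So an argument that first estimates $a$ and $b$ would fail at the very model where DR and QR meet. We estimate $F$ directly.

## 3 Estimating the conditional distribution

For $j\ge0$, partition $\mathscr X$ into $2^{jk}$ congruent cubes, the dyadic cubes of level $j$. For a dyadic cube $R$, let $j_R$ be its level and $N_R$ the number of observations with $X_i\in R$. We judge a candidate CDF $G$ by two kinds of residuals.

### 3.1 DR residuals

The DR approach works at fixed cutoffs, which suggests

$$D_R(G)=\sup_y\Bigl|\sum_{X_i\in R}\bigl[1\{Y_i\le y\}-G(y\mid X_i)\bigr]\Bigr| .$$

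Residuals of this kind underlie the test of Andrews (1997).

### 3.2 QR residuals

The QR approach works at fixed levels, which suggests

$$Q_R(G)=\sup_{0\le p\le1}\Bigl|\sum_{X_i\in R}\bigl[1\{G(Y_i\mid X_i)\le p\}-p\bigr]\Bigr| .$$

Residuals of this kind underlie the tests of Delgado and Stute (2008). Informally, each kind sees what the other misses. A narrow error along a sloping quantile curve affects few observations at any one cutoff, and a narrow error along a cutoff affects few at any one level.

### 3.3 Rate of convergence

We combine them in the criterion

$$T_n(G)=\sup_{R:\,N_R\ge1}\frac{\max\{D_R(G),Q_R(G)\}}{\sqrt{(j_R+1)N_R}} .$$

Let $\hat F$ be any member of $\mathscr L$ with $T_n(\hat F)\le\inf_{G\in\mathscr L}T_n(G)+1$. This is a minimum distance estimator (Wolfowitz 1957), with a multiscale criterion in the manner of Davies and Kovac (2001) and Dümbgen and Spokoiny (2001). It uses no link, transformation or bandwidth. The distance from the boundary of the region where the model is imposed is

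$$\omega(x,y)=\max\bigl\{0,\ \min\{1-|x|,\ F(y\mid x)-\underline p,\ \overline p-F(y\mid x)\}\bigr\}.$$

**Theorem 1** *Suppose that: (i) the pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$; (ii) on $\mathscr X$, the law of $X$ has a density between $1/L$ and $L$; (iii) $F\in\mathscr L$. There is a constant $C$, depending only on $k$ and $L$, such that for every $t\ge1$ the following holds with probability at least $1-2^{k+4}e^{-t^2/8}$. We have $T_n(F)\le t$, and every $G\in\mathscr L$ with $T_n(G)\le2t$ satisfies*

$$\sup_{x\in\mathscr X,\ y\in\mathbb R}\ \omega(x,y)^{k+1}\,|G(y\mid x)-F(y\mid x)|\le\frac{Ct}{\sqrt n}. \tag{3}$$

*In particular, (3) holds for $G=\hat F$.*

The rate is optimal, because $\mathscr L$ contains every continuous law under which $Y$ is independent of $X$. Continuity of $Y$ cannot be dropped: with a binary outcome and an unknown link, the problem includes monotone regression. Additional regressors with finitely many values can be handled by applying the theorem within each cell.

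Theorem 1 has three consequences. First, it gives confidence bands. Put $t_\alpha^2=8\log(2^{k+4}/\alpha)$, and take the upper and lower envelopes of $\{G\in\mathscr L:T_n(G)\le t_\alpha\}$. For every $n$, with probability at least $1-\alpha$, this band contains $F$ and has width at most $2Ct_\alpha\,\omega^{-k-1}/\sqrt n$. This is so whether $F$ is a DR model, a QR model, or any other member of $\mathscr L$.

Second, the inverse $\hat Q$ of $\hat F$ inherits the rate. Let $w>0$, $|x|\le1-w$ and $p\in[\underline p+2w,\overline p-2w]$, and suppose that $\zeta=2Ct\,w^{-k-1}/\sqrt n$ is at most $w$. Evaluating (3) at $y=Q(p\pm\zeta\mid x)$ gives

$$Q(p-\zeta\mid x)\le\hat Q(p\mid x)\le Q(p+\zeta\mid x).$$

Third, the model need only hold approximately. If the true CDF is continuous in $y$ and uniformly within $\kappa$ of some $F\in\mathscr L$, then (3) holds for $\hat F$, with the same probability, with right-hand side $C(\kappa+t/\sqrt n)$.

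The proof has two parts. The first shows that, near any point, the discrepancy between two members of $\mathscr L$ is a function of the cutoff plus a function of the level, up to a small fraction of its own size. The second shows that such a sum must be small if both kinds of residuals are small.

## 4 The smooth separable model

Let $s>1$ be a noninteger and $m=\lfloor s\rfloor$. The *smooth separable model* $\mathscr S_s$ consists of the separable CDFs for which $A(\cdot,y)$ and $B(\cdot,p)$ have partial derivatives of orders $1,\dots,m$ bounded by $L$, those of order $m$ being Hölder continuous with exponent $s-m$ and constant $L$. No further regularity in $y$ or $p$ is imposed, so $F$ and $Q$ need not be differentiable in $x$. Taking $B=p$ gives nonparametric DR, and taking $A=y$ gives nonparametric QR.

**Theorem 2** *Suppose that conditions (i) and (ii) of Theorem 1 hold, that $n\ge3$, and that $F\in\mathscr S_s$ with a representation satisfying*

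$$|\nabla A(x,y)-\nabla B(x,p)|_1\ge1/L\qquad\text{whenever }p=F(y\mid x)\in\mathscr P. \tag{4}$$

*Then the conclusions of Theorem 1 hold with $\mathscr S_s$ in place of $\mathscr L$, and with the right-hand side of (3) replaced by*

$$C\,(t^2\log n/n)^{s/(2s+k)},$$

*where $C$ depends only on $k$, $L$ and $s$.*

Condition (4) says that the effect of the regressors does not vanish. Theorem 1 needs no such condition.

For large $L$, the assumptions allow $Y=X_1+\mu(X)+\epsilon$, where $X_1$ is the first regressor, $\epsilon$ is standard Gaussian and $\mu$ ranges over a small Hölder ball. The best rate for $\mu$ in the supremum norm is $(\log n/n)^{s/(2s+k)}$ (Stone 1982), so the rate in Theorem 2 is optimal. Being told that $F$ is smooth in $x$, or that $Q$ is, would not improve it.

The theorem also covers (1) with $\boldsymbol x$ replaced by polynomials or other infinitely differentiable terms. If the coefficients are bounded and (4) holds, taking $s$ large gives the rate $n^{-1/2+\varepsilon}$ for any $\varepsilon>0$.

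## 5 Relative efficiency

Not choosing costs nothing in rate, but it does cost variance. Let $X$ be a scalar on $[-1,1]$ satisfying (ii), and let $Y=\beta X+\epsilon$, where $\epsilon$ is independent of $X$ with logistic distribution function $\Lambda$. For smooth compactly supported $a,b:\mathbb R\to\mathbb R^2$ and small $\vartheta$, consider the submodel

$$Y-\beta X+\vartheta\,\boldsymbol X^\top a(Y)=\epsilon+\vartheta\,\boldsymbol X^\top b(\epsilon). \tag{5}$$

It has the form (1). It is a logit DR model when $b=0$ and a linear QR model when $a=0$.

Let $V_\beta(x,y)$ be the supremum over $(a,b)$ of the Cramér–Rao bound for $F(y\mid x)$ at $\vartheta=0$. By the convolution theorem (van der Vaart 1998, Theorem 8.8), an estimator that is regular along all submodels (5) has asymptotic variance at least $V_\beta(x,y)$. So does an asymptotically linear estimator that is regular in the DR model and in the QR model, because the scores of (5) are sums of scores from these two models.

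Let $K_m(x)$ be the sum of squares of the orthonormal polynomials of degrees $0,\dots,m$ for the law of $X$. By formulas (10) and (14) of Koenker, Leorato and Peracchi (2013), the asymptotic variances of the DR and QR estimators both tend to $\Lambda(y)[1-\Lambda(y)]K_1(x)$ as $\beta\to0$. One might therefore expect robustness to become free in this limit, but it does not.

**Theorem 3** *In this logistic location model, for all $x\in[-1,1]$ and $y\in\mathbb R$,*

$$\liminf_{\beta\to0,\ \beta\ne0}V_\beta(x,y)\ \ge\ \Lambda(y)[1-\Lambda(y)]\,K_3(x).$$

Protecting against both linear specifications thus costs at least as much as fitting a cubic. Since $\mathrm E\,K_m(X)=m+1$, the variance averaged over $X$ at least doubles. For uniform $X$ and $x=0$, the ratio is at least $9/4$.

## 6 Conclusions

DR and QR each restrict one side of the same equation. For a continuous outcome and continuously distributed regressors, under Lipschitz bounds, leaving both sides unknown preserves the parametric rate on interior sets and permits finite-sample confidence bands. If the effect of the regressors does not vanish, it also preserves the optimal nonparametric rate. These statements concern distribution and quantile functions. For functionals that involve densities, the choice can still affect the rate (Kato and Sasaki 2026).

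Several questions remain open. Our criterion is not convex, and we give neither an efficient algorithm nor a limit distribution. The constants are not optimized. For polynomial regressors we obtain only $n^{-1/2+\varepsilon}$, and only under (4).

## A Proofs

The positive constants $c$ and $C$ may change from line to line. They depend only on $k$ and $L$, and on $s$ in the proof of Theorem 2.

### Steps common to Theorems 1 and 2

**The good event.** Let $Z_1,\dots,Z_N$ be independent, and let $M$ be the supremum of $|\sum_i(1\{Z_i\in E\}-\Pr\{Z_i\in E\})|$ over a nested family of sets $E$. After symmetrization, the sums are partial sums of a simple random walk $S_1,\dots,S_N$. Lévy's inequality therefore gives, for $\lambda>0$,

$$\mathrm E\,e^{\lambda M}\le\mathrm E\,e^{2\lambda\max_i|S_i|}\le2\,\mathrm E\,e^{2\lambda|S_N|}\le4e^{2\lambda^2N}.$$

Hence $\Pr\{M>z\sqrt N\}\le4e^{-z^2/8}$. By Jensen's inequality, the same bound holds for an average of such suprema.

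For a dyadic cube $R$ of level $j$, apply this with $z=t\sqrt{j+1}$ to $D_R(F)$ and $Q_R(F)$, conditionally on the regressors. Here the $F(Y_i\mid X_i)$ are uniform by (S1). Apply it also, conditionally on which $X_i$ fall in $R$, to

$$W_R=\int_0^1\sup_y\Bigl|\sum_{X_i\in R}\bigl[1\{F(y\mid X_i)\le p\}-\Pr\{F(y\mid X)\le p\mid X\in R\}\bigr]\Bigr|\,dp ,$$

whose sets are nested in $y$ for each $p$. Finally, with $n_R=n\Pr\{X\in R\}$, Chernoff's bound gives $\Pr\{N_R<n_R/2\}\le e^{-n_R/8}$.

Thus, except with probability $13\sum_j2^{jk}e^{-t^2(j+1)/8}$, we have $T_n(F)\le t$ and, for all $R$,

$$W_R\le t\sqrt{(j_R+1)N_R},\qquad N_R\ge n_R/2\ \text{ whenever }n_R\ge t^2(j_R+1).$$

The exceptional probability is at most $2^{k+4}e^{-t^2/8}$ whenever this number is below one. The rest of the argument is deterministic.

Fix $G$ in the model with $T_n(G)\le2t$, and let $(\tilde A,\tilde B)$ represent it. Put

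$$\Delta(x,y)=G(y\mid x)-F(y\mid x),\qquad \varepsilon(r)=t\sqrt{\frac{1+\log(1/r)}{nr^k}},\quad 0<r\le1 .$$

The conclusions that we draw at scale $r$ are trivial unless $\varepsilon(r)\le c$, so we assume this. If $R$ is a dyadic cube with side in $(r/20,r/10]$, then (ii) gives $N_R\ge1$ and $t\sqrt{(j_R+1)/N_R}\le C\varepsilon(r)$. Such a cube has three properties.

**(D)** For every $y$, the mean of $\Delta(X_i,y)$ over $X_i\in R$ is at most $C\varepsilon(r)$ in absolute value.

**(Q)** For every $p\in(0,1)$, on the set $\{(x,y):x\in R,\ F(y\mid x)=p\}$ the function $\Delta$ takes some value at most $C\varepsilon(r)$ and some value at least $-C\varepsilon(r)$.

**(W)** For every $y$ and every $K$-Lipschitz $\psi$, the mean of $\psi(F(y\mid X_i))$ over $X_i\in R$ is within $CK\varepsilon(r)$ of $\mathrm E[\psi(F(y\mid X))\mid X\in R]$.

Property (D) follows by subtracting the DR residuals, and (W) follows from the bound on $W_R$ by integration by parts. For (Q), suppose that $\Delta>\eta>0$ on the whole set. By continuity and monotonicity in $y$, $F(Y_i\mid X_i)>p$ then implies $G(Y_i\mid X_i)>p+\eta$ for $X_i\in R$. Counting the complementary events gives

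$$(p+\eta)N_R-Q_R(G)\le pN_R+Q_R(F),$$

so $\eta\le C\varepsilon(r)$. The other direction is symmetric.

**Localization.** We may assume that the supremum in (3) is positive. Choose $(x_0,y_0)$ at which at least half of it is attained, and translate the regressors so that $x_0=0$. Write

$$p_0=F(y_0\mid0),\qquad\omega=\omega(x_0,y_0),\qquad\delta=|\Delta(0,y_0)|,\qquad\rho=\frac{\omega}{16kL^2}.$$

We must bound $\omega^{k+1}\delta$. Let $\mathscr Y=\{y:|F(y\mid0)-p_0|\le\omega/4\}$ and $\Omega=\{|x|\le\rho\}\times\mathscr Y$. By (S1), $|F-p_0|\le\omega/2$ on $\Omega$. The weight in (3) is therefore at least $(\omega/2)^{k+1}$ there, and

$$|\Delta|\le2^{k+2}\delta\quad\text{on }\Omega. \tag{6}$$

Suppose first that $\delta\ge c_0\omega$, where $c_0=2^{-k-3}$. By (S1) for $F$ and $G$, the function $\Delta(\cdot,y_0)$ has constant sign and absolute value at least $c_0\omega/2$ on $|x|\le c_0\rho$. Then (D) gives $\omega\le C\varepsilon(c_0\rho)$. Since $\delta\le1$,

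$$\omega^{k+1}\delta\le C\omega^k\varepsilon(c_0\rho)\le Ct/\sqrt n ,$$

which suffices for both theorems.

From now on $\delta<c_0\omega$. By (6), $G$ also takes values in $\mathscr P$ on $\Omega$. Hence, on $\Omega$,

$$\sigma(x,y):=\tilde A(x,y)-\tilde B(x,F(y\mid x))=\tilde B(x,G(y\mid x))-\tilde B(x,F(y\mid x)).$$

By (S2), $\sigma$ has the sign of $\Delta$, and

$$|\Delta|\le|\sigma|\le L|\Delta|\le C\delta. \tag{7}$$

Put $u_0=B(0,p_0)$, $a_0(y)=A(0,y)-u_0$ and $b_0(p)=B(0,p)-u_0$. Let $v=\nabla A(0,y_0)-\nabla B(0,p_0)$ and $\gamma=|v|_1$, and let $\boldsymbol e$ be a vector of signs with $v^\top\boldsymbol e=\gamma$. By (2), (S1) and (S2), $|A(x,y_0)-B(x,p_0)|\le L^2|x|$ near zero, so $\gamma\le L^2$. For $r\le\rho$ define the intervals

$$\mathscr Y_r=\{y\in\mathscr Y:|a_0(y)|\le\gamma r\},\qquad\mathscr P_r=\{p\in\mathscr P:|b_0(p)|\le\gamma r\}.$$

We have $a_0(y)=b_0(F(y\mid0))$ on $\mathscr Y$ and $\gamma r\le\omega/16$. So $a_0$ and $b_0$ map these intervals onto $[-\gamma r,\gamma r]$.

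**Lemma 1** *Let $\gamma>0$, $0<r\le\rho/2$ and $K\ge1$. Let $f$ be bounded on $\mathscr Y_r$ and let $g$ be $K$-Lipschitz on $\mathscr P_r$. Suppose that, for all $|x|\le2r$, $y\in\mathscr Y_r$ and $p\in\mathscr P_r$:*

*(a) $|\nabla A(x,y)-\nabla B(x,p)-v|_1\le\gamma/10$;*

*(b) $|\sigma(x,y)-f(y)-g(p)|\le\eta$ whenever $F(y\mid x)=p$.*

*Then $\delta\le C[\eta+K\varepsilon(r)]$.*

*Proof.* The function $\Phi(x,y,p)=A(x,y)-B(x,p)$ has the sign of $F(y\mid x)-p$. By (a),

$$|\Phi(x,y,p)-a_0(y)+b_0(p)-v^\top x|\le\gamma|x|/10. \tag{8}$$

Let $f^+$ and $f^-$ be the supremum and infimum of $f$.

We first use the QR residuals. Fix $p\in\mathscr P_r$, and let $x$ be within $r/2$ of $b_0(p)\boldsymbol e/\gamma$. Then (8) gives $|\Phi(x,y,p)-a_0(y)|\le0.65\gamma r$ for $y\in\mathscr Y_r$. So $F(y\mid x)-p$ is positive where $a_0(y)=\gamma r$ and negative where $a_0(y)=-\gamma r$. Hence every solution of $F(y\mid x)=p$ lies in $\mathscr Y_r$. Apply (Q) to a dyadic cube of such $x$, and use (7) and (b). With $\eta_1=\eta+C\varepsilon(r)$, we get

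$$f^++g(p)\ge-\eta_1,\qquad f^-+g(p)\le\eta_1\qquad\text{for all }p\in\mathscr P_r. \tag{9}$$

We next use the DR residuals. Choose $y^+\in\mathscr Y_r$ with $f(y^+)\ge f^+-\eta_1$. Put $\psi(p)=|f(y^+)+g(p)|$, extended to a $K$-Lipschitz function on $[0,1]$. Let $x$ be within $r/2$ of $x^+=-a_0(y^+)\boldsymbol e/\gamma$. Applying (8) at the endpoints of $\mathscr P_r$ shows that $F(y^+\mid x)\in\mathscr P_r$. Applying it at $p=F(y^+\mid x)$ then gives

$$|b_0(F(y^+\mid x))-v^\top(x-x^+)|\le0.15\gamma r. \tag{10}$$

By (9), (b) and (7), $\Delta(x,y^+)\ge-3\eta_1$ for these $x$.

Cover the cube of radius $0.4r$ around $x^+$ by the dyadic cubes $R$ with side in $(r/20,r/10]$ that meet it. They lie within $r/2$ of $x^+$. On each of them, (D) and the lower bound on $\Delta$ show that the sample mean of $|\Delta(X_i,y^+)|$ is at most $C\eta_1$. By (7), (b), (W) and (ii),

$$\int_R\psi(F(y^+\mid x))\,dx\le Cr^k\eta_2,\qquad\eta_2=\eta+K\varepsilon(r). \tag{11}$$

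For $|z|\le r/10$, consider the segment $x^++z+\tau\boldsymbol e$, $|\tau|\le0.3r$. By (10), the values of $F(y^+\mid\cdot)$ on it cover $\mathscr P_{r/20}$. Moreover, if $x$ and $x'$ are on the segment and $p=F(y^+\mid x)$, then (S2) and (a) give

$$|F(y^+\mid x')-p|\le|\Phi(x',y^+,p)|\le1.1\gamma|x'-x| .$$

Therefore $\int_{\mathscr P_{r/20}}\psi\,dp\le1.1\gamma\int\psi(F(y^+\mid x^++z+\tau\boldsymbol e))\,d\tau$. Averaging over $z$ and using (11) bounds this by $C\gamma r\eta_2$. The length of $\mathscr P_{r/20}$ is at least $\gamma r/(10L)$, so the average of $|f(y^+)+g|$ over this interval is at most $C\eta_2$.

The same holds for a point $y^-$ with $f(y^-)\le f^-+\eta_1$. By the triangle inequality, $f^+-f^-\le C\eta_2$. Now (9) gives $|f(y_0)+g(p_0)|\le C\eta_2$, and (b) and (7) give $\delta\le C\eta_2$. ∎

### Proof of Theorem 1

Local additivity comes from the following fact about two families of lines. It is a quantitative relative of the classical theorem that doubly ruled surfaces are quadrics. Its last step, a product of two linear dependencies, resembles the construction of stresses in Bolker and Roth (1980).

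**Lemma 2** *Consider affine functions of a scalar $\tau$,*

$$A_y(\tau)=\alpha+(1+\alpha')\tau,\qquad B_p(\tau)=\beta+\beta'\tau,$$

*where the numbers $\alpha,\alpha'$ depend on an index $y$, the numbers $\beta,\beta'$ depend on an index $p$, and*

$$|\alpha'|\le|\alpha|\le1/10,\qquad|\beta'|\le|\beta|\le1/10 .$$

*Suppose that $\alpha$ takes the values $0,\pm1/10$ at $y_0,y_\pm$, and that $\beta$ takes them at $p_0,p_\pm$. Let $\tilde A_y$ and $\tilde B_p$ be arbitrary affine functions, and let $S(y,p)$ be the value of $\tilde A_y-\tilde B_p$ at the point where $A_y=B_p$. If $|S|\le d$ everywhere, then*

$$|S(y,p)-S(y,p_0)-S(y_0,p)+S(y_0,p_0)|\le C(|\alpha|+|\beta|)\,d$$

*for an absolute constant $C$.*

*Proof.* The function $S$ is unchanged if we subtract one affine function from every $\tilde A_y$ and $\tilde B_p$, or a fixed multiple of $(A_y,B_p)$ from $(\tilde A_y,\tilde B_p)$. Since $B_{p_0}=0$ and $A_{y_0}(\tau)=\tau$, we may assume that $\tilde B_{p_0}=0$ and that $\tilde A_{y_0}$ is the constant $S(y_0,p_0)$. Affine functions with a common zero are proportional, so there are numbers $\lambda=\lambda(y)$ and $\mu=\mu(p)$ with

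$$\tilde A_y(\tau)=S(y,p_0)+\lambda A_y(\tau),\qquad\tilde B_p(\tau)=S(y_0,p_0)-S(y_0,p)+\mu\,[B_p(\tau)-\tau].$$

The crossing point is $\tau=(\beta-\alpha)/J$, where $J=1+\alpha'-\beta'\in[0.8,1.2]$. Substituting, the mixed difference in the statement equals $H/J$, where

$$H(y,p)=\lambda\,[(1+\alpha')\beta-\alpha\beta']-\mu\,[(1-\beta')\alpha+\alpha'\beta]. \tag{12}$$

In particular $|H|\le5d$. The two brackets equal $\beta$ and $\alpha$, respectively, times factors in $[0.8,1.2]$. Write $\lambda_\pm=\lambda(y_\pm)$ and $\mu_\pm=\mu(p_\pm)$. Evaluating (12) at $p_+$ and at $y_+$ gives

$$\lambda=10w\mu_+\alpha+O(d),\qquad\mu=10w'\lambda_+\beta+O(d),\qquad w,w'\in[2/3,3/2]. \tag{13}$$

Let $C_1$ be a large absolute constant. If $|\mu_+|\le C_1d$, then $\lambda$ and $\mu$ are $O(d)$, and (12) gives the claim.

Otherwise, (13) shows that $|\lambda|$ and $|\mu|$ are at most $C|\mu_+|$, while $|\lambda_+-\lambda_-|$ and $|\mu_+-\mu_-|$ are at least $c|\mu_+|$. Fix $(y,p)$ and put

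$$h_\pm=10\alpha\,\frac{\lambda-\lambda_\mp}{\lambda_+-\lambda_-},\qquad l_\pm=10\beta\,\frac{\mu-\mu_\mp}{\mu_+-\mu_-}.$$

Then $|h_\pm|\le C|\alpha|$ and $|l_\pm|\le C|\beta|$. The functional $\phi\mapsto\phi(y)-\sum_ih_i\phi(y_i)$, with $i\in\{+,-\}$, annihilates the functions $\alpha$ and $\lambda\alpha$. The functional $\phi\mapsto\phi(p)-\sum_jl_j\phi(p_j)$ annihilates $\beta$ and $\mu\beta$. Each of the four terms in (12) is one of these four functions times a function of the other index. So the product of the two functionals annihilates $H$, that is,

$$H(y,p)=\sum_ih_iH(y_i,p)+\sum_jl_jH(y,p_j)-\sum_{i,j}h_il_jH(y_i,p_j).$$

The claim follows from $|H|\le5d$. ∎

We use two elementary facts about an affine function $\phi$ on $|x|\le\rho$. First, $|\nabla\phi|_1\le\sup|\phi|/\rho$. Second, if $\phi$ does not change sign, then $|\nabla\phi|_1\le|\phi(0)|/\rho$.

**Weak dependence: $\gamma\rho\le\delta$.** For $|x|\le\rho$, (S2) gives

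$$|F(y_0\mid x)-p_0|\le|A(x,y_0)-B(x,p_0)|\le\gamma|x|\le\delta|x|/\rho .$$

Let $q=G(y_0\mid0)$. The affine function $\tilde A(x,y_0)-\tilde B(x,q)$ vanishes at zero and is bounded by $L|G(y_0\mid x)-q|\le C\delta$. By the first fact and (S2), $|G(y_0\mid x)-q|\le C\delta|x|/\rho$. So $\Delta(\cdot,y_0)$ stays within $\delta/2$ of $\Delta(0,y_0)$ on $|x|\le c\rho$, and (D) gives $\delta\le C\varepsilon(c\rho)$.

**Strong dependence: $\gamma\rho>\delta$.** For $y\in\mathscr Y$ and $p\in\mathscr P$, the functions $A(\cdot,y)-A(\cdot,y_0)$ and $B(\cdot,p)-B(\cdot,p_0)$ do not change sign on $|x|\le\rho$. By the second fact,

$$|\nabla A(\cdot,y)-\nabla A(\cdot,y_0)|_1\le|a_0(y)|/\rho,\qquad|\nabla B(\cdot,p)-\nabla B(\cdot,p_0)|_1\le|b_0(p)|/\rho. \tag{14}$$

Take $r=\theta\rho$ with $\theta\le1/20$. Then (14) gives condition (a) of Lemma 1.

For $y\in\mathscr Y_{\rho/10}$ and $p\in\mathscr P_{\rho/10}$, restrict $A,B,\tilde A,\tilde B$ to the line $x=\tau\rho\boldsymbol e$. Subtract $B(\cdot,p_0)$ from the first two and divide them by $\gamma\rho$. By (14), the results have the form in Lemma 2, with $\alpha=a_0/(\gamma\rho)$ and $\beta=b_0/(\gamma\rho)$. The crossing point $x_{y,p}$ has norm at most $\rho/4$ and satisfies $F(y\mid x_{y,p})=p$. Thus $S(y,p)=\sigma(x_{y,p},y)$, and (7) lets us take $d=C\delta$. With $f(y)=S(y,p_0)-S(y_0,p_0)$ and $g(p)=S(y_0,p)$, Lemma 2 gives

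$$|S(y,p)-f(y)-g(p)|\le C\theta\delta\qquad\text{on }\mathscr Y_r\times\mathscr P_r .$$

Now let $y\in\mathscr Y_r$, $p\in\mathscr P_r$, $|x|\le2r$ and $F(y\mid x)=p$. Both $x$ and $x_{y,p}$ lie on the hyperplane $A(\cdot,y)=B(\cdot,p)$, and $|x_{y,p}|\le2.5r$. So $x_{y,p}+(x-x_{y,p})/(10\theta)$ lies on this hyperplane and in the cube of radius $\rho$. On the intersection of the two, $F(y\mid\cdot)=p$, so the affine function $\tilde A(\cdot,y)-\tilde B(\cdot,p)$ equals $\sigma(\cdot,y)$ and is bounded by $C\delta$. Hence $|\sigma(x,y)-S(y,p)|\le C\theta\delta$, and condition (b) holds with $\eta=C\theta\delta$.

It remains to check that $g$ is Lipschitz. Let $p,p'\in\mathscr P_r$. By (a) and (S2), $|x_{y_0,p}-x_{y_0,p'}|\le2L|p-p'|/\gamma$. On $|x|\le\rho$, the affine function $\tilde A(\cdot,y_0)-\tilde B(\cdot,p)$ is bounded by $L|G(y_0\mid x)-p|\le C(\delta+\gamma\rho)\le C\gamma\rho$, so its gradient has norm at most $C\gamma$. Together with (S2) for $\tilde B$, this gives $|g(p)-g(p')|\le C|p-p'|$.

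Lemma 1 now yields $\delta\le C\theta\delta+C\varepsilon(\theta\rho)$, with $C$ independent of $\theta$. Fixing $\theta$ small gives $\delta\le C\varepsilon(c\rho)$ in this case too. Since $\omega^k\varepsilon(c\rho)\le Ct/\sqrt n$, (3) follows. It applies to $\hat F$ because $T_n(\hat F)\le t+1\le2t$. ∎

For the third consequence in Section 3.3, let $F^*$ be the true CDF. Each residual sum of $F$ is within $\kappa N_R$ of the corresponding bound for $F^*$, so $T_n(F)\le T_n(F^*)+\kappa\sqrt n$. The bounds on $W_R$ and $N_R$ involve only the regressors. The deterministic argument therefore applies with $t+\kappa\sqrt n$ in place of $t$.

### Proof of Theorem 2

Here local additivity comes from an approximate version of the lemma of Journé (1988), by which smoothness along two transverse families of leaves implies joint smoothness. We prove the version that we need, using an iteration in the style of Campanato (1964).

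**Rescaling.** Until the last step, replace $A(x,y)$ by $[A(\rho x,y)-u_0]/\rho$, and likewise $B$. Rescale $\tilde A$ and $\tilde B$ in the same way, subtracting $\tilde B(0,p_0)$ instead of $u_0$. The derivative bounds are preserved because $\rho\le1$. Call the graphs of $A(\cdot,y)$, $y\in\mathscr Y$, and of $B(\cdot,p)$, $p\in\mathscr P$, *leaves* of the first and second kind. All cubes below are centered at the origin.

Each point $(x,u)$ of the unit cube of $\mathbb R^{k+1}$ lies on exactly one leaf of the second kind, and its level satisfies $|p-p_0|\le(1+kL)\rho\le\omega/8$. The point also lies on a leaf of the first kind: take $y$ with $F(y\mid\rho x)=p$, which belongs to $\mathscr Y$ by (S1). Define $\Gamma(x,u)=\tilde B(x,p)$. Then $|\Gamma|\le C_0$ for a constant $C_0\ge1$.

Since $\delta\le C\rho$, we can put $h=c(\delta/\rho)^{1/s}\le1$. Along a leaf of the second kind, $\Gamma$ equals $\tilde B(\cdot,p)$. Along a leaf of the first kind, it is within $Ch^s$ of $\tilde A(\cdot,y)$, by (7).

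**Nearby leaves are nearly parallel.** Let $v_1=\nabla A(0,y_0)$ and $v_2=\nabla B(0,p_0)$. By (4), $|v_1-v_2|_1=\gamma\ge1/L$. Suppose that a leaf $\ell$ of kind $i$ meets the cube of radius $r\le1$. Its difference $\phi$ from $A(\cdot,y_0)$ or $B(\cdot,p_0)$, according to its kind, does not change sign, and $|\phi(0)|\le Cr$. With $s_1=\min\{s-1,1\}$, a Taylor expansion at distance $\sqrt r$ gives

$$\sqrt r\,|\nabla\phi(0)|_1\le|\phi(0)|+Cr^{(1+s_1)/2}.$$

Therefore

$$|\nabla\ell(x)-v_i|_1\le Cr^{s_1/2}\qquad\text{for }|x|\le r. \tag{15}$$

**One step of approximation.** Let $c_1=1/(1+2kL)$ and let $\nu$ be small. Suppose that $|H|\le1$ on the unit cube of $\mathbb R^{k+1}$. Suppose also that through each point of the cube of radius $c_1$ there pass two graphs $\ell_1,\ell_2$ such that, on $|x|\le c_1$,

- $|\nabla\ell_i|_1\le kL$ and $|\nabla\ell_i-v_i|_1\le\nu$;
- $H(x,\ell_i(x))$ is within $\nu$ of a polynomial of degree $m$.

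We claim that there is a polynomial $\pi^*$ of degree $m$, with coefficients bounded by $C$, such that

$$|H-\pi^*|\le C(\nu+q^{m+1})\quad\text{on the cube of radius }q,\ \text{ for all }q\le c. \tag{16}$$

The polynomials along the graphs are bounded by 2, so they are $C$-Lipschitz. Take points $z,z'$ in a cube of small radius $c$, a graph $\ell_1$ through $z$, and a graph $\ell_2$ through $z'$. The derivative of $\ell_1-\ell_2$ in direction $\boldsymbol e$ is at least $1/(2L)$, so the graphs meet within distance $C|z-z'|$ of both points. Following them gives

$$|H(z)-H(z')|\le C|z-z'|+4\nu .$$

Each graph is within $2\nu$ of the hyperplane of slope $v_i$ through any of its points. So, on a smaller cube, $H$ is within $C\nu$ of a polynomial of degree $m$ on every hyperplane of slope $v_1$ or $v_2$.

Use as coordinates $u-v_1^\top x$, $u-v_2^\top x$, and all components of $x$ except one at which $v_1-v_2$ is largest in absolute value. This change of variables and its inverse have norms at most $C$, and every coordinate line lies in one of those hyperplanes. Apply Lagrange interpolation of degree $m$ in each coordinate in turn. On a cube of radius $c$, this gives a polynomial of bounded degree, with bounded coefficients, within $C\nu$ of $H$. Dropping its terms of total degree above $m$ proves (16).

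**Iteration.** Since $s<m+1$, we can fix $q$ and then $\nu$ so that the right-hand side of (16) is at most $q^s$. For a small constant $r_0$, put $r_j=r_0q^j$ and $M=C_0r_0^{-s}$. Starting from $\pi_0=0$, we construct polynomials $\pi_j$ of degree $m$ with

$$|\Gamma-\pi_j|\le Mr_j^s\quad\text{on the cube of radius }r_j. \tag{17}$$

Given $\pi_j$ with $r_j\ge h$, apply (16) to $H(z)=(\Gamma-\pi_j)(r_jz)/(Mr_j^s)$, with the leaves dilated by $1/r_j$, and set

$$\pi_{j+1}(z)=\pi_j(z)+Mr_j^s\,\pi^*(z/r_j).$$

This gives (17) for $j+1$. It changes the coefficients by at most $CMr_j^{s-m}$, so all the coefficients obtained are at most $CMr_0^{s-m}$.

We must check the hypotheses of (16). The gradient condition follows from (15) when $r_0$ is small. By Taylor's theorem and the coefficient bound, along each leaf $H$ differs from a polynomial of degree $m$ by at most

$$\frac{Ch^s+C(1+Mr_0^{s-m})\,r_j^s}{Mr_j^s}\le C(r_0^s+r_0^{s-m}).$$

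Here $C$ does not depend on $r_0$, so the bound is at most $\nu$ when $r_0$ is small.

Fix such an $r_0$. Take the last $j$ with $r_j\ge h$, or the zero polynomial if $h>r_0$. We obtain a polynomial $\pi$ of degree $m$, with coefficients bounded by $C$, such that $|\Gamma-\pi|\le Ch^s$ on the cube of radius $h$.

**Additivity.** Define

$$E_1(x,y)=\tilde A(x,y)-\pi(x,A(x,y)),\qquad E_2(x,p)=\tilde B(x,p)-\pi(x,B(x,p)).$$

On leaves whose height at $x=0$ is at most $ch$ in absolute value, these functions are bounded by $Ch^s$ for $|x|\le ch$. Their Taylor remainders of degree $m$ at zero are at most $C|x|^s$. So their Taylor polynomials are bounded by $Ch^s$ on that cube, and have gradients of norm at most $Ch^{s-1}$ there. For small $\theta$, it follows that $E_1$ and $E_2$ differ from their values at $x=0$ by at most $C\theta h^s$ on $|x|\le2\theta h$.

When $F(y\mid\rho x)=p$ we have $A(x,y)=B(x,p)$, and so

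$$\sigma(\rho x,y)=\rho\,[E_1(x,y)-E_2(x,p)].$$

Return to the original scale, and take $r=\theta\rho h$, $f(y)=\rho E_1(0,y)$ and $g(p)=-\rho E_2(0,p)$. Since $\gamma\le L^2$, the leaves indexed by $\mathscr Y_r$ and $\mathscr P_r$ are among those just considered when $\theta$ is small. Condition (b) of Lemma 1 therefore holds with $\eta=C\theta\rho h^s\le C\theta\delta$. The function $g$ is $C$-Lipschitz by (S2). Condition (a) holds for small $\theta$, by (15) and $\gamma\ge1/L$.

Fixing $\theta$ small, Lemma 1 gives $\delta\le C\varepsilon(r)$ with $r\ge c\,\omega\delta^{1/s}$. For $\delta_*=\omega^{k+1}\delta$, this implies

$$\delta_*^{\,2+k/s}\le Ct^2\,[1+\log(1/\delta_*)]/n .$$

Either $\delta_*\le1/n$, or the bracket is at most $2\log n$. In both cases $\delta_*\le C(t^2\log n/n)^{s/(2s+k)}$. ∎

### Proof of Theorem 3

Denote the target point by $(x_0,y_0)$, and write $u=y-\beta x$. Under (5), the derivative of $F(y\mid x)$ at $\vartheta=0$ is

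$$\dot F(x,y)=\Lambda'(u)\,[\boldsymbol x^\top a(y)-\boldsymbol x^\top b(u)].$$

The densities are smooth in $\vartheta$ and are unchanged outside a compact set. The Cramér–Rao bound is therefore

$$\dot F(x_0,y_0)^2\Big/\ \mathrm E\int\frac{[\partial_y\dot F(X,y)]^2}{\Lambda'(y-\beta X)}\,dy. \tag{18}$$

Let $\psi$ be smooth with compact support, and put $\chi=\psi'''$. For $\beta\ne0$, each of the four functions

$$\chi(y),\qquad x\chi(y),\qquad\frac{x\,[\psi''(y)-\psi''(u)]}{\beta},\qquad\frac{6\beta x\,[\psi'(y)+\psi'(u)]-12\,[\psi(y)-\psi(u)]}{\beta^3}$$

has the form $\boldsymbol x^\top a(y)-\boldsymbol x^\top b(u)$. As $\beta\to0$ they converge to $x^j\chi(y)$, $j=0,1,2,3$, the last by the error formula for the trapezoidal rule. The convergence is uniform, as is that of their derivatives in $y$, and their supports stay bounded. So, for every polynomial $P\neq0$ of degree at most three and every $\chi\neq0$, (18) gives

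$$\liminf_{\beta\to0,\ \beta\neq0}V_\beta(x_0,y_0)\ge\frac{P(x_0)^2}{\mathrm E\,P(X)^2}\cdot\frac{(\Lambda'\chi)(y_0)^2}{\int[(\Lambda'\chi)']^2/\Lambda'\,dy}.$$

The supremum of the first factor is $K_3(x_0)$.

In the second factor, $\chi$ may be any smooth compactly supported function whose moments of orders 0, 1 and 2 vanish. These three constraints do not affect the supremum. They can be met by adding a function supported in $[z,z+1]$ with $C^1$ norm $O(z^2)$, which for large $z$ leaves the numerator unchanged and adds $O(z^4e^{-z})$ to the denominator.

Substituting $p=\Lambda(y)$, the supremum of the second factor is therefore that of $\phi(\Lambda(y_0))^2/\int_0^1\phi'(p)^2\,dp$ over smooth $\phi$ with compact support in $(0,1)$. Approximating the tent function with its peak at $\Lambda(y_0)$ gives the value $\Lambda(y_0)[1-\Lambda(y_0)]$. ∎
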